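# A Short Proof of Convergence for the R-NL Eigenvector Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The R-NL covariance estimator of Hediger, Näf and Wolf computes its eigenvectors by an iteration on the orthogonal group. Their main theorem says that this iteration never increases its objective and approaches the set of critical points. We derive both statements from one inequality, which follows from comparing the trace and the norm of an explicit matrix. The proof is self-contained and needs no optimization theory. It also gives a rate that is free of the dimension and the sample size.

## 1 Introduction

The scatter estimator of Tyler (1987) is insensitive to heavy tails, and nonlinear shrinkage (Ledoit and Wolf, 2022) corrects sample eigenvalues in high dimensions. Hediger, Näf and Wolf (2022), henceforth HNW, join the two in an estimator called R-NL. They fix a set of shrunken eigenvalues and fit the eigenvectors to Tyler's objective by repeatedly diagonalizing a weighted sample covariance matrix. As they point out, the same update is a limiting case of an algorithm of Breloy, Ollila and Pascal (2019). Theorem 1 of HNW is the convergence guarantee for this iteration.

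The usual route to such a guarantee is majorization-minimization, and HNW adapt the argument of Razaviyayn, Hong and Luo (2013). After bounding the objective by a surrogate function, they take three steps:

1. They quote the solution of a trace minimization problem over the orthogonal group, to show that the update minimizes the surrogate globally.
2. They pass to the limit in the surrogate along subsequences, to show that each limit point minimizes its own surrogate.
3. They compute a gradient and quote the first-order conditions of Wen and Yin (2013), to show that such a point is critical.

Compactness then finishes their proof. In this note, a single computation replaces all three steps.

Section 1.1 separates what is new from what is borrowed. Section 2 uses a small example to identify the quantity that should be estimated. Section 3 contains the theorem and its complete proof, and Section 4 concludes.

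### 1.1 Contributions

We show that each iteration lowers the objective by at least a fixed multiple of the squared residual in the critical-point equation. The theorem of HNW follows by summation, with no added assumptions. We do not invoke the trace inequality behind step 1 or its equality case (Theobald, 1975). The references in this note are for credit only, and none is used as a step in the proof.

The argument of HNW is the only earlier proof of their theorem that we know. From it we keep the tangent bound for the logarithm, which they take from Wiesel (2012), and the final appeal to compactness.

The work closest to our computation is that of Anstreicher and Wolkowicz (2000). They prove strong duality for trace minimization over the orthogonal group by turning the dual variables of an assignment problem into two symmetric multiplier matrices. The numbers $a_i,b_j$ below are such dual variables. Expanding a trace in the squared inner products of two eigenbases goes back at least to Hoffman and Wielandt (1953). What we add is the observation that these multipliers also bound the commutator of the two matrices, through (7). We have not seen this observation elsewhere.

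Summing a sufficient-decrease inequality is standard. See Lange et al. (2021, Proposition 2.8) for unconstrained majorization-minimization, and Li et al. (2023) for complexity bounds on manifolds. Those analyses start from the fact that the update minimizes a surrogate, whereas ours starts from the eigenvector equations.

**Table 1: Notation**

| Symbol | Description |
|---|---|
| $n,\ p$ | Number and dimension of the observations |
| $\mathcal O$ | Set of orthogonal $p\times p$ matrices |
| $\mathbf\Lambda_0$ | Diagonal matrix of fixed eigenvalues, in nondecreasing order |
| $\gamma_1\ge\dots\ge\gamma_p$ | Diagonal entries of $\mathbf\Lambda_0^{-1}$ |
| $\kappa=\gamma_1/\gamma_p$ | Condition number of $\mathbf\Lambda_0$ |
| $\mathbf V^{[\ell]}$ | Iterate number $\ell$ |
| $\mathcal V$ | Set of critical points |
| $\operatorname{Tr},\ \Vert\cdot\Vert_F$ | Trace and Frobenius norm |

## 2 Motivational Example

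Take $n=p=2$, let the data be the two coordinate vectors, and let $\mathbf\Lambda_0^{-1}=\operatorname{diag}(\kappa,1)$ with $\kappa>1$. Suppose that the current iterate is the rotation $\mathbf U_\theta$ by an angle $\theta$. Then $\mathbf A=\mathbf U_\theta\mathbf\Lambda_0^{-1}\mathbf U_\theta^\top$ has entries

$$
A_{11}=\kappa\cos^2\theta+\sin^2\theta,\qquad A_{22}=\kappa\sin^2\theta+\cos^2\theta,\qquad A_{12}=(\kappa-1)\sin\theta\cos\theta .
$$

The objective and the weighted covariance matrix, defined in general in Section 3, are

$$
f(\mathbf U_\theta)=\tfrac12\ln(A_{11}A_{22})=\tfrac12\ln(\kappa+A_{12}^2),\qquad \mathbf S=\tfrac12\operatorname{diag}(1/A_{11},\,1/A_{22}).
$$

The next iterate may be any ordered orthonormal eigenbasis of $\mathbf S$.

At $\theta=\pm\pi/4$ the matrix $\mathbf S$ is a multiple of the identity, so every orthogonal matrix is an admissible successor. The iteration can therefore alternate between these two angles forever. The objective stays constant while $\mathbf A$ jumps between two different matrices.

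These data are degenerate, but they show that the decrease of $f$ cannot control the step length in general. On the other hand, $\mathbf{SA}-\mathbf{AS}$ vanishes at both angles. This commutator is the quantity we estimate.

## 3 Methodology

Let $\mathbf Z_1,\dots,\mathbf Z_n\in\mathbb R^p$ be unit vectors, and let $\mathbf\Lambda_0^{-1}=\operatorname{diag}(\gamma_1,\dots,\gamma_p)$ with $\gamma_1\ge\dots\ge\gamma_p>0$. In R-NL, the $\mathbf Z_t$ are the normalized observations and $\mathbf\Lambda_0$ holds the sorted shrunken eigenvalues. Here both are arbitrary, and $p>n$ is allowed. Put $\kappa=\gamma_1/\gamma_p$. For $\mathbf U\in\mathcal O$, define

$$
\mathbf A_{\mathbf U}=\mathbf U\mathbf\Lambda_0^{-1}\mathbf U^\top,\qquad
f(\mathbf U)=\frac1n\sum_{t=1}^n\ln\big(\mathbf Z_t^\top\mathbf A_{\mathbf U}\mathbf Z_t\big),\qquad
F(\mathbf U)=\sum_{t=1}^n\frac{\mathbf Z_t\mathbf Z_t^\top}{\mathbf Z_t^\top\mathbf A_{\mathbf U}\mathbf Z_t}.
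$$

Both $f$ and $F$ are well defined and continuous, because

$$
\gamma_p\le\mathbf Z_t^\top\mathbf A_{\mathbf U}\mathbf Z_t\le\gamma_1. \tag{1}
$$

For symmetric $\mathbf S$, let $\mathcal E(\mathbf S)$ be the set of all $\mathbf V\in\mathcal O$ for which $\mathbf V^\top\mathbf S\mathbf V$ is diagonal with nondecreasing entries. The R-NL iteration is

$$
\mathbf V^{[\ell+1]}\in\mathcal E\big(F(\mathbf V^{[\ell]})/n\big),\qquad \ell\ge1. \tag{2}
$$

HNW start from an eigenbasis of $\sum_t\mathbf Z_t\mathbf Z_t^\top$. We allow any $\mathbf V^{[1]}\in\mathcal O$.

Their set $\mathcal V$ of critical points consists of the $\mathbf U\in\mathcal O$ satisfying

$$
\mathbf U^\top F(\mathbf U)\mathbf U\mathbf\Lambda_0^{-1}=\mathbf\Lambda_0^{-1}\mathbf U^\top F(\mathbf U)\mathbf U ,
$$

and $d(\mathbf U,\mathcal V)$ denotes the Frobenius distance from $\mathbf U$ to this set. Multiplying the equation by $\mathbf U$ on the left and $\mathbf U^\top$ on the right shows that $\mathcal V$ is the zero set of the continuous function

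$$
r(\mathbf U)=\frac1n\big\|F(\mathbf U)\mathbf A_{\mathbf U}-\mathbf A_{\mathbf U}F(\mathbf U)\big\|_F . \tag{3}
$$

### 3.1 Convergence

The idea is to subtract a symmetric matrix from $F(\mathbf U)\mathbf A_{\mathbf U}/n$, chosen so that the trace of the remainder controls its norm. The subtraction does not change the antisymmetric part, which is what $r$ measures.

**Lemma 1.** *For all $\mathbf U\in\mathcal O$ and $\mathbf V\in\mathcal E(F(\mathbf U)/n)$,*

$$
r(\mathbf U)^2\le4\kappa\,\big(f(\mathbf U)-f(\mathbf V)\big). \tag{4}
$$

**Proof.** Write $\mathbf S=F(\mathbf U)/n$, and let $\mathbf v_i$ and $\mathbf u_j$ be the columns of $\mathbf V$ and $\mathbf U$. Then $\mathbf S\mathbf v_i=\lambda_i\mathbf v_i$ and $\mathbf A_{\mathbf U}\mathbf u_j=\gamma_j\mathbf u_j$, where $0\le\lambda_1\le\dots\le\lambda_p\le\operatorname{Tr}\mathbf S\le1/\gamma_p$ by (1). Set

$$
b_j=\sum_{k<j}\lambda_k(\gamma_{k+1}-\gamma_k),\qquad a_i=\lambda_i\gamma_i-b_i,\qquad c_{ij}=\lambda_i\gamma_j-a_i-b_j .
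$$

Then $c_{ii}=0$ and $c_{i,k+1}-c_{ik}=(\lambda_k-\lambda_i)(\gamma_k-\gamma_{k+1})$. These increments are nonpositive for $k<i$ and nonnegative for $k\ge i$, and their absolute values sum to at most $\lambda_p(\gamma_1-\gamma_p)\le\kappa$. Hence

$$
0\le c_{ij}\le\kappa\qquad\text{for all } i,j. \tag{5}
$$

Now let

$$
\mathbf X=\mathbf S\mathbf A_{\mathbf U}-\sum_i a_i\mathbf v_i\mathbf v_i^\top-\sum_j b_j\mathbf u_j\mathbf u_j^\top . \tag{6}
$$

The eigenvector equations give $\mathbf v_i^\top\mathbf X\mathbf u_j=c_{ij}\,\mathbf v_i^\top\mathbf u_j$. Since both bases are orthonormal, (5) yields

$$
\|\mathbf X\|_F^2=\sum_{i,j}c_{ij}^2(\mathbf v_i^\top\mathbf u_j)^2\le\kappa\sum_{i,j}c_{ij}(\mathbf v_i^\top\mathbf u_j)^2=\kappa\sum_{i,j}\mathbf v_i^\top\mathbf X\mathbf u_j\mathbf u_j^\top\mathbf v_i=\kappa\operatorname{Tr}\mathbf X. \tag{7}
$$

For the left side of (7), note that $\mathbf X-\mathbf X^\top=\mathbf S\mathbf A_{\mathbf U}-\mathbf A_{\mathbf U}\mathbf S$, so $r(\mathbf U)\le2\|\mathbf X\|_F$. For the right side, use $\sum_i(a_i+b_i)=\sum_i\lambda_i\gamma_i=\operatorname{Tr}(\mathbf S\mathbf A_{\mathbf V})$ and then $1-x\le-\ln x$:

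$$
\operatorname{Tr}\mathbf X=\operatorname{Tr}\big(\mathbf S(\mathbf A_{\mathbf U}-\mathbf A_{\mathbf V})\big)=\frac1n\sum_{t=1}^n\left(1-\frac{\mathbf Z_t^\top\mathbf A_{\mathbf V}\mathbf Z_t}{\mathbf Z_t^\top\mathbf A_{\mathbf U}\mathbf Z_t}\right)\le f(\mathbf U)-f(\mathbf V).
$$

Inserting these two bounds into (7) gives (4). $\square$

In particular, $r$ vanishes at any minimizer of $f$ on the compact set $\mathcal O$, so $\mathcal V$ is nonempty. We can now prove the main result.

**Theorem 1** (HNW, Theorem 1). *Every sequence satisfying (2) obeys*

$$
f(\mathbf V^{[\ell+1]})\le f(\mathbf V^{[\ell]})\quad\text{for all }\ell,\qquad\text{and}\qquad\lim_{\ell\to\infty}d(\mathbf V^{[\ell]},\mathcal V)=0 .
$$

**Proof.** The first claim holds because the left side of (4) is nonnegative. By (1), $f$ takes values in $[\ln\gamma_p,\ln\gamma_1]$, so summing (4) along the sequence gives

$$
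\sum_{\ell=1}^\infty r(\mathbf V^{[\ell]})^2\le4\kappa\ln\kappa. \tag{8}
$$

Let $\varepsilon>0$. On the compact set $\{\mathbf U\in\mathcal O: d(\mathbf U,\mathcal V)\ge\varepsilon\}$, the continuous function $r$ is positive and hence bounded away from zero. By (8), $\mathbf V^{[\ell]}$ lies in this set for only finitely many $\ell$. $\square$

### 3.2 Rate

The bound (8) gives more than the theorem states. For every $L\ge1$,

$$
\min_{1\le\ell\le L}r(\mathbf V^{[\ell]})\le2\sqrt{\frac{\kappa\ln\kappa}{L}} .
$$

The right side depends on $n$, $p$ and the data only through $\kappa$. No gap between eigenvalues is required.

The constant in Lemma 1 has the correct order for large $\kappa$. In the example of Section 2, take $0<\theta<\pi/4$. Then $A_{11}>A_{22}$, so the identity $\mathbf I$ is an admissible successor of $\mathbf U_\theta$, and

$$
\frac{r(\mathbf U_\theta)^2}{f(\mathbf U_\theta)-f(\mathbf I)}=\frac{A_{12}^2\,(1/A_{11}-1/A_{22})^2}{\ln(1+A_{12}^2/\kappa)}\longrightarrow\frac{(\kappa-1)^2}{\kappa}\qquad\text{as }\theta\to0 .
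$$

Thus $4\kappa$ in (4) cannot be replaced by any number below $(\kappa-1)^2/\kappa$.

## 4 Conclusion

Both parts of the R-NL convergence theorem come from the inequality $\|\mathbf X\|_F^2\le\kappa\operatorname{Tr}\mathbf X$ for the matrix in (6). The trace of this matrix is at most the decrease of the objective, and its antisymmetric part measures the failure of the critical-point equation. The inequality itself amounts to $c^2\le\kappa c$ for $0\le c\le\kappa$. Repeated eigenvalues, singular weighted covariance matrices and arbitrary choices of eigenvectors need no separate treatment.
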